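# Sequential Rationality at Unbounded Depth: Horizon-Free Last-Iterate Convergence, PSPACE-Completeness, and Uncomputability

Claude

*Autonomous unpublished manuscript*

## Abstract

An Information Set Nash Equilibrium (ISNE) has small regret at every information set, conditional on reaching it. Known guarantees for iterative methods deteriorate with the smallest reach probability, hence exponentially with depth, and they are void in games with no last stage. We determine what an ISNE costs in discounted two-player games of unbounded depth, when the accuracy, the discount factor and the number of actions are fixed.

For zero-sum games, we prove that damped best responses to transformed rewards converge linearly. The rate is independent of the depth, the number of information sets and the chance probabilities. In a finite-state game, the last iterate has small regret throughout stage $t$ after $O(t)$ iterations, and looking $O(t)$ stages ahead suffices. We give matching lower bounds for lookahead and for local algorithms. We then show that playing an ISNE is PSPACE-complete, with hardness in one fixed zero-sum game. Without the zero-sum assumption the task becomes impossible: one fixed finite-state game has no computable ISNE at a constant accuracy. Approximate Nash equilibria of both games can be played by finite automata.

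## 1 Introduction

An approximate Nash Equilibrium (NE) controls losses only on average over the play, so it may behave arbitrarily in unlikely situations. Refinements such as Extensive-Form Perfect Equilibrium (EFPE) [28] and sequential equilibrium [16] require rational play in every situation. Kroer et al. [17] measured progress toward them by the largest regret at any information set, conditional on reaching it. Ren et al. [25] call a profile a $\delta$-ISNE when this regret is at most $\delta$, and use the condition to decide when to shrink the perturbation $\epsilon$.

They also identify the main obstacle. An information set at depth $d$ may be reached with probability $\epsilon^d$, and it then receives almost no learning signal. The obstacle is sharpest in an ongoing interaction with hidden state and discounted rewards. An approximate NE may ignore everything after a constant number of stages. An agent that keeps playing will pass that point, and from then on only a conditional guarantee says anything about its decisions.

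It is not clear that any algorithm can give such a guarantee. Solving longer and longer truncations does not suffice, because each new solution may revise earlier decisions, and those decisions determine later beliefs. The agent needs a single strategy that is good at all depths.

We settle this problem for fixed accuracy, discount factor and number of actions.

- **Convergence.** In zero-sum games, a simple dynamics contracts a transformed duality gap by a factor that does not depend on the game tree (Theorem 4). The number of iterations needed at an information set is linear in its depth and logarithmic in its inverse chance probability (Theorem 5).
- **Complexity.** Playing a $\delta$-ISNE of a finite-state zero-sum game is PSPACE-complete (Theorem 7). A decision at stage $t$ can depend on rewards at stage $2t$, however strong the discounting (Theorem 8).
- **Impossibility.** A finite-state general-sum game can have no computable $\delta$-ISNE (Theorem 9).

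## 2 Related Work

### 2.1 Last-Iterate Convergence Algorithms

Reward Transformation (RT) was introduced by Perolat et al. [23] and combined with regret matching in [20, 25]. Our objective weights each local penalty by the full reach probability and credits it to the opponent. This form is not new. It is the Euclidean analogue of the MiniMaxKL objective [23, 29] and an instance of the bidilated regularizer of Liu et al. [18]. Their best-iterate bound depends on the smallest reach probability.

Our update is smoothed fictitious play with a constant step, mixed in sequence form as in [11]. The use of the duality gap as a Lyapunov function for best-response dynamics comes from Hofbauer and Hopkins [13] and Hofbauer and Sorin [14]. The new ingredient is an estimate of the discretization error that is uniform over all discounted game trees (Lemma 12).

### 2.2 Nash Equilibrium Refinement Algorithms

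Linear programming finds exact refinements of finite zero-sum games in time polynomial in the size of the tree [7, 21]. Iterative methods for perturbed games appear in [8, 17], and last-iterate methods with vanishing perturbations in [1, 25]. Their bounds depend on the whole tree, and converting them to conditional regret costs a further inverse reach probability. Recent work on partially observable games [6, 27] studies approximate NE. We take the solution concept and the Euclidean penalty from [25], but use none of its theorems.

### 2.3 Complexity and Computability

Sequential equilibria exist in discounted games with finite branching [10]. Myerson and Reny [22] study conditional approximate equilibria in games with infinite sets of signals and actions. Exact optimality in discounted models is known to be undecidable or uncomputable [19, 30], but those obstructions disappear under an additive tolerance. Hellman [12] gives a Bayesian game on a continuum of states with no measurable approximate equilibrium. Our impossibility holds with a constant tolerance in a finite-state game where equilibria exist.

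Succinctly described zero-sum games with private information and polynomially many undiscounted rounds are EXP-complete to approximate [9]. Polynomial space is known to suffice when the referee finishes with one player before turning to the other [31]. Our games interleave the players forever.

Our lower bounds combine three known ideas: contagion through higher-order beliefs [26], gates implemented by best responses [5], and computations encoded in private histories that a small referee checks [2, 24]. We add a weighting of the histories that makes the gates work under zero-sum payoffs.

## 3 Preliminaries

### 3.1 Notational Conventions

- $\|\cdot\|$ is the Euclidean norm, and $\psi(p)=\frac12\|p\|^2$.
- $\Delta_\epsilon^A$ is the set of distributions on $A$ with all entries at least $\epsilon$.
- $\gamma\in(0,1)$ is the discount factor, $H=1/(1-\gamma)$, and $\gamma^\infty=0$.

### 3.2 Discounted Extensive-Form Games

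**Definition 1 (Discounted Game).** Two players interact in stages $t=0,1,\dots$. At each stage, chance draws a state from a finitely supported distribution that may depend on the whole past. Each player privately observes a signal, which is a function of the state. The players then act simultaneously. Player $i$ earns a reward $r_{i,t}\in[-1,1]$ determined by the play so far, and maximizes $\mathbb E\sum_t\gamma^tr_{i,t}$.

- A *node* $h$ at stage $t$ lists the states up to $t$ and the actions before $t$. The product of its chance probabilities is $c(h)$. Nodes with $c(h)=0$ are discarded.
- An *information set* $I$ collects the nodes of one stage that agree on a player's signals and own actions. Its action set satisfies $1\le|A(I)|\le m$, where $m\ge2$. We put $c(I)=\max_{h\in I}c(h)$.
- The game is *zero-sum* if $r_{2,t}=-r_{1,t}$.
- The game is *finite-state* if it is a partially observable stochastic game given by finite rational tables. Transitions and rewards then depend only on the current state and actions, and $A(I)$ only on the current signal.

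For $I$ at stage $t$, define
$$\ell(I)=1+t+\ln\frac1{c(I)}.$$
In a fixed finite-state game, $\ell(I)=O(1+t)$.

### 3.3 Strategies and the Sequence Form

We write $x,y$ for behavioral strategies of players 1 and 2, and $x_t,y_t$ for the distributions they use at stage $t$ of a play. A strategy is *$\epsilon$-perturbed* if $x(I)\in\Delta_\epsilon^{A(I)}$ for all $I$. Under an $\epsilon$-perturbed profile, every $I$ at stage $t$ satisfies
$$\mathbb P(I)\ge\epsilon^{2t}c(I).\tag{1}$$

Let $q_x$ be the sequence form of $x$, and let $pI$ be the parent sequence of $I$. The mixture $(1-\lambda)x\oplus\lambda u$ is the strategy with sequence form $(1-\lambda)q_x+\lambda q_u$. At $I$ it plays
$$(1-\omega_I)\,x(I)+\omega_I\,u(I),\qquad \omega_I=\frac{\lambda q_u[pI]}{(1-\lambda)q_x[pI]+\lambda q_u[pI]}.\tag{2}$$
Mixtures of $\epsilon$-perturbed strategies are therefore $\epsilon$-perturbed.

### 3.4 Information Set Nash Equilibrium

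Let $I$ belong to player 1 at stage $t$. The *belief* at $I$ weights each $h\in I$ by $c(h)$ times the probability that $y$ takes player 2's actions in $h$. It is defined whenever these weights are not all zero, and it does not depend on $x$. Let $U(x,y\mid I)$ be the expectation of $\sum_{s\ge t}\gamma^{s-t}r_{1,s}$ when play starts from this belief.

**Definition 2 (Information Set Regret).** The *continuation regret* at $I$ is
$$R'(I)=\sup_w U(w,y\mid I)-U(x,y\mid I),$$
where $w$ ranges over all strategies, perturbed or not. The *information set regret* $r'(I)$ is the same supremum over strategies that differ from $x$ only at $I$. Player 2's regrets are defined symmetrically.

**Definition 3 ($\delta$-ISNE).** A profile is a $\delta$-ISNE if, at every information set of either player, the belief is defined and $r'(I)\le\delta$.

Clearly $r'\le R'$. Our upper bounds control $R'$, while our lower bounds assume only a bound on $r'$.

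## 4 Damped Best Responses for Solving ISNE in Perturbed Games

All games in this section are zero-sum. The theorems are proved in the Appendix.

### 4.1 Reward Transformation in Perturbed Games

Fix a perturbation $\epsilon\in(0,1/m]$ and an RT weight $\mu\in(0,1]$. For $\epsilon$-perturbed strategies, define the transformed payoff and its gap:
$$F(x,y)=\mathbb E_{x,y}\sum_{t\ge0}\gamma^t\big(r_{1,t}-\mu\psi(x_t)+\mu\psi(y_t)\big),$$
$$G(x,y)=\sup_wF(w,y)-\inf_zF(x,z).$$
Here $w$ and $z$ are also $\epsilon$-perturbed. Transformed stage rewards lie in $[-\frac32,\frac32]$, so $0\le G\le3H$. We define $F(x,y\mid I)$ in the same way as $U(x,y\mid I)$.

The function $F$ is concave in $x$ under $\oplus$. Indeed, each of its terms is linear in $q_x$, except for nonnegative multiples of $-q_x[pI]\,\psi(x(I))$. These are negated perspectives of a convex function, and so are concave. Symmetrically, $F$ is convex in $y$.

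Against a fixed $y$, the information sets of player 1 form a discounted Markov decision process. Its Bellman equations are
$$Q(I,a)=\mathbb E\big[r_{1,t}+\mu\psi(y_t)+\gamma V(I_{t+1})\,\big|\,I,a\big],\qquad V(I)=\max_{p\in\Delta_\epsilon^{A(I)}}\big(\langle p,Q(I)\rangle-\mu\psi(p)\big).\tag{3}$$
They define a $\gamma$-contraction in the supremum norm, so they have a unique bounded solution. The maximizer at $I$ is the Euclidean projection of $Q(I)/\mu$ onto $\Delta_\epsilon^{A(I)}$. We call the resulting strategy $\mathrm{BR}_1(y)$, and define $\mathrm{BR}_2(x)$ symmetrically.

### 4.2 Last-Iterate Convergence

Let $B=H/\epsilon$, let $k$ be the least integer with $\gamma^k\le2^{-16}\mu/B^2$, and set
$$\lambda=2^{-22}\,\mu^2\epsilon^{4k}B^{-4}.\tag{4}$$

> **Algorithm 1: Damped Best Responses with Reward Transformation**
>
> **Input:** perturbation $\epsilon$, RT weight $\mu$, any $\epsilon$-perturbed profile $(x^0,y^0)$.
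>
> For $n=0,1,2,\dots$:
> 1. Compute $u=\mathrm{BR}_1(y^n)$ and $v=\mathrm{BR}_2(x^n)$ by (3).
> 2. Set $x^{n+1}=(1-\lambda)x^n\oplus\lambda u$ and $y^{n+1}=(1-\lambda)y^n\oplus\lambda v$ by (2).

On a finite tree, an iteration takes a constant number of traversals. On an infinite tree it is still well defined, and Theorem 5(c) gives a finite implementation.

**Theorem 4 (Horizon-Free Linear Convergence).** *In every zero-sum discounted game, the iterates of Algorithm 1 satisfy*
$$G(x^{n+1},y^{n+1})\le(1-\lambda/2)\,G(x^n,y^n).$$

The step size depends only on $\gamma$, $\epsilon$ and $\mu$. A standard smoothness argument cannot give this, because a best response may visit a stage-$t$ node $\epsilon^{-t}$ times as often as the current strategy does. We argue as follows. Making a likelihood ratio exceed 2 already requires a deviation that is visible in $G$. Raising the ratio above $2\epsilon^{-k}$ takes at least $k$ further stages. Whatever happens after that is discounted by $\gamma^k$ relative to an amount already charged to $G$.

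Let $\Gamma_T$ be the truncated game in which, from stage $T$ on, all rewards vanish and each player has one action.

**Theorem 5 (Last-Iterate Convergence at Every Information Set).** *For $\delta\in(0,1]$, run Algorithm 1 with $\mu=\delta/(4H)$ and $\epsilon=\delta/(8mH^2)$. Let*
$$C=\frac2\lambda\ln\frac{28H^2}{\lambda\mu\gamma\epsilon^2}.$$

*(a) Every iterate with $n\ge C\ell(I)$ has $R'(I)\le\delta$.*

*(b) The iterates converge at every information set to a profile $\pi^*$ that does not depend on the initialization. It has $R'(I)\le\delta/2$ for all $I$.*

*(c) Let $b\ge1$ and $T\ge C(\ell(I)+b)$ be integers. Then $T$ iterations on $\Gamma_T$ give $\pi^*(I)$ to within $2^{-b}$. This remains true if each iterate is replaced by an $\epsilon$-perturbed profile within $\ell_1$-distance $2^{-T}$ of it at every information set.*

The constant $C$ depends only on $\gamma$, $m$ and $\delta$. For fixed $\gamma$ it is $\exp(O(\log^2(m/\delta)))$.

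### 4.3 Adaptive Perturbation

Ren et al. [25] shrink $\epsilon$ when the largest information set regret is small. On an infinite tree, Theorem 5 does not promise that this ever happens. The gap $G$ gives a trigger that always fires.

**Corollary 6 (Convergence to Sequential Equilibria).** *In phase $j=1,2,\dots$, use the parameters of Theorem 5 for $\delta_j=2^{-j}$, and iterate until $G\le\delta_j^2(\gamma\epsilon_j^2)^j$. Every phase ends. Every pointwise limit point of the end-of-phase profiles and their beliefs is a sequential equilibrium.*

## 5 The Complexity of Playing an ISNE

To *play* a strategy is to output its action probabilities, to a requested precision, given the private history. The answers for different histories must come from the same strategy. Approximate NE is easy in this sense. One solves the first $O(H\log(H/\delta))$ stages once, stores the result in a finite table, and acts arbitrarily afterwards.

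### 5.1 Zero-Sum Games

**Theorem 7 (PSPACE-Completeness).** *Fix a rational $\gamma\in(0,1)$.*

*(a) Fix also $m$ and a rational $\delta\in(0,1]$. Given a finite-state zero-sum game, an information set $I$, and $b$ in unary, the $\delta$-ISNE $\pi^*$ can be evaluated at $I$ to within $2^{-b}$ in polynomial space.*

*(b) There are one finite-state zero-sum game with $m=2$ and a logarithmic-space map $\varphi\mapsto I_\varphi$ from quantified Boolean formulas to information sets with the following property. Every $(\gamma/256)$-ISNE plays the truth value of $\varphi$ at $I_\varphi$ with probability at least $7/8$.*

In that game, no $(\gamma/256)$-ISNE can be played in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. None can be stored in circuits of size polynomial in the history length unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Unconditionally, none can be played in polylogarithmic space, by the space hierarchy theorem. This excludes finite automata.

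In zero-sum games of perfect information, a constant lookahead gives constant regret at every node. Private information changes this. The games below give each player at most one *decision* per play, meaning an information set with more than one action.

Call an algorithm on such a game *local* if it works as follows. It keeps a memory at each decision, which determines the strategy there and is initially independent of the rewards. In one round, it updates each memory using only the rewards on plays through that decision and the memories of the decisions on those plays. It may know the tree and all chance probabilities.

On these games, counterfactual regret minimization, RTCFR [25] with a predetermined perturbation schedule, and Algorithm 1 are local. An alternating iteration counts as two rounds.

**Theorem 8 (Linear Lookahead and Linearly Many Rounds).** *For every rational $\gamma\in(0,1)$ and every $t\ge1$, there are two zero-sum games that differ only in their rewards at stage $2t$, and a stage-$t$ information set $I$ with $\ell(I)=O(t)$, such that the following holds. At $I$, every $(\gamma/256)$-ISNE plays action 1 with probability at least $7/8$ in one game and at most $1/8$ in the other.*

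*A local algorithm therefore needs at least $t$ rounds to come within $1/4$ of such an equilibrium at $I$ in both games.*

Thus the linear dependence on $t$ in Theorem 5(c) is optimal for the lookahead and, among local algorithms, for the number of iterations.

### 5.2 General-Sum Games

**Theorem 9 (Uncomputability).** *For every rational $\gamma\in(0,1)$, there are a finite-state two-player game with $m=2$ and a constant $\delta>0$ with the following property. In no $\delta$-ISNE can either player's action probabilities be computed, even to within $1/4$.*

The games of Theorems 7(b) and 9 have the same states, signals and actions. In both, one player is paid for reacting correctly to the other's next move. They differ only in whether that payment is charged to the other player. When it is, the construction needs each situation to be much likelier than the situations that depend on it, and this limits the length of a chain of dependencies. When it is not, the chain can follow an arbitrarily long computation.

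## 6 Conclusion and Future Work

In discounted games, requiring approximate rationality at every information set changes the problem substantially. For zero-sum payoffs, it takes linearly many iterations and linear lookahead, and it is PSPACE-complete. For general payoffs it can be uncomputable.

These results concern the dependence on the game tree. The step size (4) is far too small for practical use: its inverse is quasi-polynomial in $1/\delta$ and exponential in $H$. It remains open whether polynomial dependence on $1/\delta$ is possible for fixed $\gamma$, and whether a regret-matching update can achieve Theorem 4. Corollary 6 gives sequential equilibria, and we do not claim that its limits are EFPEs.

## Appendix A: Proof of Theorem 4

All strategies in this appendix are $\epsilon$-perturbed. Note that $2\le m\le B$. For a profile $\pi$ and two strategies $w,w'$ of the same player, put
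$$D_\pi(w,w')=\mathbb E_\pi\sum_{t\ge0}\gamma^t\|w_t-w'_t\|^2.$$
We first bound these distances by payoff losses. We then control likelihood ratios and the interaction between two deviations, and finally combine the estimates.

**Step 1: Losses control distances.** The following is a regularized form of the performance difference identity [15].

**Lemma 10.** *Let $u=\mathrm{BR}_1(y)$. For every $w$ and every information set $I$ of player 1 at stage $t$, we have $F(w,y\mid I)\le F(u,y\mid I)$ and*
$$F(u,y)-F(w,y)\ge\tfrac\mu2D_{w,y}(w,u),\tag{5}$$
$$F(u,y)-F(w,y)\ge\gamma^t\,\mathbb P_{w,y}(I)\,\big(F(u,y\mid I)-F(w,y\mid I)\big).\tag{6}$$
*The symmetric statements hold for player 2.*

*Proof.* Let $g_w(I)=V(I)-\langle w(I),Q(I)\rangle+\mu\psi(w(I))$. The objective in (3) is $\mu$-strongly concave and is maximized at $u(I)$. Hence $g_w(I)\ge\frac\mu2\|w(I)-u(I)\|^2$. Substituting (3) repeatedly, and using that $V$ is bounded, gives
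$$V(I)-F(w,y\mid I)=\mathbb E_{w,y}\Big[\sum_{s\ge t}\gamma^{s-t}g_w(I_s)\,\Big|\,I\Big].$$
Since $g_u=0$, we get $V(I)=F(u,y\mid I)\ge F(w,y\mid I)$. Averaging over stage 0 gives
$$F(u,y)-F(w,y)=\mathbb E_{w,y}\sum_s\gamma^sg_w(I_s).$$
The lower bound on $g_w$ yields (5). Keeping only the terms at $I$ and its descendants yields (6). ∎

**Step 2: Likelihood ratios become large only late.** Fix a profile $\pi=(x,y)$ and strategies $x',y'$. Write $d_1=D_\pi(x,x')$ and $d_2=D_\pi(y,y')$. Along a play with actions $a_{i,s}$, define
$$\alpha_t=\prod_{s<t}\frac{x'_s(a_{1,s})}{x_s(a_{1,s})},\qquad\beta_t=\prod_{s<t}\frac{y'_s(a_{2,s})}{y_s(a_{2,s})}.$$
Both are functions of the stage-$t$ node, and both are martingales under $\pi$. On stage-$t$ nodes, the four profiles in $\{x,x'\}\times\{y,y'\}$ have densities $1$, $\alpha_t$, $\beta_t$ and $\alpha_t\beta_t$ with respect to $\pi$. For $K\ge2$, let
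$$S_K=\inf\{t:\max(\alpha_t,\beta_t)>K\}.$$

**Lemma 11.** *(i) For every $K\ge2$,*
$$\sum_t\gamma^t\,\mathbb E_\pi(\alpha_{t\wedge S_K}-1)^2\le BK^2d_1,$$
*and likewise for $\beta$ and $d_2$.*

*(ii) If $K=2\epsilon^{-j}$ for an integer $j\ge0$, then each of the four profiles $\sigma$ satisfies*
$$H\,\mathbb E_\sigma[\gamma^{S_K}]\le16B\gamma^j(d_1+d_2).$$

*(iii) If $g_t\in[0,2]$ is a function of the stage-$t$ node, then*
$$\mathbb E_{x',y}\sum_t\gamma^tg_t\le2\,\mathbb E_{x,y}\sum_t\gamma^tg_t+32Bd_1.$$

*Proof.* (i) Given the stage-$s$ node, the increment $\alpha_{s+1}-\alpha_s$ has second moment
$$\alpha_s^2\sum_a\frac{(x'_s(a)-x_s(a))^2}{x_s(a)}\le\frac{\alpha_s^2}{\epsilon}\|x'_s-x_s\|^2.$$
On $\{s<S_K\}$ we have $\alpha_s\le K$. Martingale increments are orthogonal, so
$$\mathbb E_\pi(\alpha_{t\wedge S_K}-1)^2\le\frac{K^2}\epsilon\sum_{s<t}\mathbb E_\pi\|x'_s-x_s\|^2.$$
Multiply by $\gamma^t$, sum over $t$, and use $\sum_{t>s}\gamma^t\le H\gamma^s$.

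(ii) Let $S=S_2$. On $\{S<\infty\}$ let $M=\max(\alpha_S,\beta_S)>2$, and otherwise let $M=0$. For $t\ge S$,
$$(\alpha_{t\wedge S}-1)^2+(\beta_{t\wedge S}-1)^2\ge(M-1)^2\ge M^2/4.$$
Part (i) with $K=2$ therefore gives $\frac H4\mathbb E_\pi[\gamma^SM^2]\le4B(d_1+d_2)$. All four densities are at most $M^2$ at time $S$, so $\mathbb E_\sigma[\gamma^S]\le\mathbb E_\pi[\gamma^SM^2]$. This proves the case $j=0$.

Both ratios are at most 2 before time $S_2$, and each grows by a factor of at most $1/\epsilon$ per stage. Hence $S_K\ge S_2+j$, which gives the general case.

(iii) Take $y'=y$, so that $d_2=0$. Before $S_2$ the density of $(x',y)$ is at most 2, which gives the first term. The stages from $S_2$ on contribute at most $2H\,\mathbb E_{x',y}[\gamma^{S_2}]\le32Bd_1$. ∎

**Step 3: The interaction between two deviations.** We keep the notation of Step 2.

**Lemma 12.** *The quantity $X=F(x',y')-F(x,y')-F(x',y)+F(x,y)$ satisfies*
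$$|X|\le20B\epsilon^{-2k}\sqrt{d_1d_2}+96B\gamma^k(d_1+d_2).$$

*Proof.* At a stage-$t$ node with reward matrix $R$, let $f(p,q)=p^\top Rq-\mu\psi(p)+\mu\psi(q)$. Write
$$f_{00}=f(x_t,y_t),\quad f_{10}=f(x'_t,y_t),\quad f_{01}=f(x_t,y'_t),\quad f_{11}=f(x'_t,y'_t).$$
Then $X=\sum_t\gamma^t\mathbb E_\pi Z_t$, where
$$Z_t=\alpha_t\beta_tf_{11}-\beta_tf_{01}-\alpha_tf_{10}+f_{00}.$$
Let $K=2\epsilon^{-k}$, and split the sum at $S_K$.

For the late stages, use $|Z_t|\le\frac32(\alpha_t\beta_t+\beta_t+\alpha_t+1)$. The event $\{t\ge S_K\}$ depends only on the stage-$t$ node. Lemma 11(ii) then gives
$$\sum_t\gamma^t\,\mathbb E_\pi\big[\mathbf 1_{t\ge S_K}|Z_t|\big]\le\tfrac32\sum_\sigma H\,\mathbb E_\sigma[\gamma^{S_K}]\le96B\gamma^k(d_1+d_2).$$

For the early stages, use the identity
$$\begin{aligned}Z_t={}&(\alpha_t-1)(\beta_t-1)f_{11}+(\alpha_t-1)(f_{11}-f_{10})\\&+(\beta_t-1)(f_{11}-f_{01})+(f_{11}-f_{10}-f_{01}+f_{00}).\end{aligned}$$
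Put $\xi_t=\|x'_t-x_t\|_1$ and $\eta_t=\|y'_t-y_t\|_1$. The entries of $R$ lie in $[-1,1]$, and $\psi$ is 1-Lipschitz in $\ell_1$ on the simplex. Therefore $|f_{11}-f_{10}|\le2\eta_t$ and $|f_{11}-f_{01}|\le2\xi_t$. The penalties cancel in the last bracket, which is at most $\xi_t\eta_t$ in absolute value. Hence
$$|Z_t|\le2\,(|\alpha_t-1|+\xi_t)\,(|\beta_t-1|+\eta_t).$$
By Lemma 11(i), $\xi_t^2\le m\|x'_t-x_t\|^2$, $m\le B$ and $K^2\ge4$,
$$\sum_t\gamma^t\,\mathbb E_\pi\big[\mathbf 1_{t<S_K}(|\alpha_t-1|+\xi_t)^2\big]\le2BK^2d_1+2md_1\le\tfrac52BK^2d_1.$$
The same holds for $\beta$, $\eta$ and $d_2$. By Cauchy–Schwarz, the early stages contribute at most $5BK^2\sqrt{d_1d_2}=20B\epsilon^{-2k}\sqrt{d_1d_2}$. ∎

**Step 4: Contraction.** Let $(x,y)$ be the current iterate, $(u,v)$ the best responses, and $(x^+,y^+)$ the next iterate. Write $G=G(x,y)=F(u,y)-F(x,v)$. Applying (5) to both players gives
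$$D_{x,y}(x,u)+D_{x,y}(y,v)\le2G/\mu.$$
Fix any strategy $w$ of player 1, and let $L=F(u,y)-F(w,y)$. By (5), $D_{w,y}(w,u)\le2L/\mu$.

We apply Lemma 12 with base profile $(u,y)$ and deviations $w$ and $v$. Squared distances between distributions are at most 2, so Lemma 11(iii) lets us change the base profile. Changing it from $(w,y)$ to $(u,y)$ gives
$$d_1=D_{u,y}(u,w)\le(2+32B)\,D_{w,y}(w,u)\le66BL/\mu.$$
Changing it from $(x,y)$ to $(u,y)$ gives
$$d_2=D_{u,y}(y,v)\le2D_{x,y}(y,v)+32B\,D_{x,y}(x,u)\le66BG/\mu.$$
Here $X=F(w,v)-F(u,v)+L$. With $c_0=1320B^2\epsilon^{-2k}/\mu$, Lemma 12 yields
$$X\le c_0\sqrt{LG}+\frac{6336B^2\gamma^k}{\mu}(L+G).$$
The fraction is at most $1/8$ by the choice of $k$. Also $c_0\sqrt{LG}\le G/8+2c_0^2L$, and $2c_0^2+\frac18\le1/\lambda$ by (4). Consequently
$$X\le G/4+L/\lambda.$$

By convexity of $F$ in its second argument,
$$\begin{aligned}F(w,y^+)&\le(1-\lambda)F(w,y)+\lambda F(w,v)\\&=(1-\lambda)F(u,y)+\lambda F(u,v)+\lambda X-L\\&\le(1-\lambda)F(u,y)+\lambda F(u,v)+\lambda G/4.\end{aligned}$$
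Exchanging the players shows that every strategy $z$ of player 2 satisfies
$$F(x^+,z)\ge(1-\lambda)F(x,v)+\lambda F(u,v)-\lambda G/4.$$
Subtracting, and taking the supremum over $w$ and $z$, gives $G(x^+,y^+)\le(1-\lambda)G+\lambda G/2$. ∎

## Appendix B: Proofs of Theorem 5 and Corollary 6

**Step 1: From the gap to conditional regret.** Let $(x,y)$ be $\epsilon$-perturbed, and let $I$ belong to player 1 at stage $t$. Given an arbitrary strategy $w$, define the $\epsilon$-perturbed strategy
$$\tilde w(J)=(1-|A(J)|\epsilon)\,w(J)+\epsilon\mathbf 1.$$
The plays of $w$ and $\tilde w$ from $I$ can be coupled so that they separate with probability at most $m\epsilon$ per stage. Therefore
$$|U(w,y\mid I)-U(\tilde w,y\mid I)|\le\sum_{j\ge0}\gamma^j\cdot2(j+1)m\epsilon=2m\epsilon H^2=\delta/4.$$
For every $\epsilon$-perturbed profile, $F(\cdot\mid I)$ and $U(\cdot\mid I)$ differ by at most $\mu H/2=\delta/8$. With $u=\mathrm{BR}_1(y)$, Lemma 10 now gives
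$$R'(I)\le\delta/2+F(u,y\mid I)-F(x,y\mid I).$$
By (6), (1) and $F(u,y)-F(x,y)\le G(x,y)$,
$$R'(I)\le\frac\delta2+\frac{G(x,y)}{(\gamma\epsilon^2)^t\,c(I)}.\tag{7}$$
The same bound holds for player 2.

Theorem 4 gives $G(x^n,y^n)\le3He^{-\lambda n/2}$. The last term of (7) is thus at most $\delta/2$ once
$$n\ge\frac2\lambda\Big(\ln\frac{6H}\delta+t\ln\frac1{\gamma\epsilon^2}+\ln\frac1{c(I)}\Big).$$
The right-hand side is at most $C\ell(I)$. This proves (a).

**Step 2: The limit.** There are countably many information sets, so the $\epsilon$-perturbed profiles form a compact metrizable space under pointwise convergence. The function $F$ is continuous, being a uniform limit of its finite partial sums. Hence $G$ is lower semicontinuous, and any limit point $\pi^*=(x^*,y^*)$ of the iterates has $G(\pi^*)=0$. By (5) and (1), $x^*=\mathrm{BR}_1(y^*)$ and $y^*=\mathrm{BR}_2(x^*)$.

For any $\epsilon$-perturbed $(x,y)$ and any $I$ of player 1 at stage $t$, it follows that
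$$\begin{aligned}G(x,y)&\ge F(x^*,y)-F(x,y^*)\ge F(x^*,y^*)-F(x,y^*)\\&\ge\tfrac\mu2(\gamma\epsilon^2)^t\,c(I)\,\|x(I)-x^*(I)\|^2.\end{aligned}\tag{8}$$
The same holds for player 2. So $\pi^*$ is the only zero of $G$, and the iterates converge to it. Together with (7), this proves (b).

**Step 3: Truncation and rounding.** Let $F_T$ and $G_T$ refer to $\Gamma_T$. From stage $T$ on the two penalties cancel, so $F_T$ consists of the first $T$ terms of $F$. Thus $|F-F_T|\le\frac32H\gamma^T$. Extending a profile of $\Gamma_T$ by uniform play gives $G\le G_T+3H\gamma^T$.

Suppose one strategy changes by at most $\zeta$ in $\ell_1$ at every information set. Under a coupling, the stage-$s$ nodes differ with probability at most $s\zeta/2$, and the transformed rewards then differ by at most 3. At equal nodes, the expected transformed rewards differ by at most $2\zeta$. So $F_T$ changes by at most $\sum_s\gamma^s\cdot2(s+1)\zeta=2H^2\zeta$. Rounding both strategies therefore changes $G_T$ by at most $4H^2\zeta$.

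Apply Theorem 4 to $\Gamma_T$ with $\zeta=2^{-T}$. After $T$ rounded iterations,
$$G\le3He^{-\lambda T/2}+\frac{8H^2}\lambda2^{-T}+3H\gamma^T\le\frac{14H^2}\lambda e^{-\lambda T/2},$$
where we used $\lambda/2\le\min(\ln2,\,1/H)$. By (8), the squared error at $I$ is at most
$$\frac{28H^2e^{-\lambda T/2}}{\lambda\mu(\gamma\epsilon^2)^t\,c(I)}.$$
For $T\ge C(\ell(I)+b)$ this is at most $4^{-b}$, which proves (c). ∎

**Proof of Corollary 6.** Since $\epsilon_j$ decreases, each phase can start from the output of the previous one. Each phase ends by Theorem 4. For $I$ at stage $t\le j$, inequality (7) gives $R'(I)\le\delta_j/2+\delta_j^2/c(I)$ at the end of phase $j$. This tends to zero.

A limit point is consistent, because it is a limit of fully mixed profiles and their Bayesian beliefs. For a fixed deviation at $I$, the gain is continuous in the profile and in the belief at $I$. That gain is therefore nonpositive in the limit. ∎

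## Appendix C: Proof of Theorem 7

**Step 1: Polynomial space.** Let $N$ be the input length, with $I$ given as a list of signals and actions. Every positive chance probability is at least $2^{-N}$, so $\ell(I)=O(N^2)$. Since $C$ is constant, Theorem 5(c) applies with some $T$ polynomial in $N$. We round each iterate to the form $(1-|A(J)|\epsilon)\hat x(J)+\epsilon\mathbf 1$, where $\hat x(J)$ is a distribution on a dyadic grid with polynomially many bits.

Given access to the entries of one iterate, any entry of the next can be computed in polynomial space, as follows.

- The conditional probabilities and expected rewards in (3) are ratios of sums over nodes. Each summand is a product of $O(T)$ rationals, and the summands have a common denominator of polynomial length. The sums can be evaluated exactly by enumerating the nodes.
- We evaluate $V$ by a depth-first recursion of depth at most $T$, rounding each returned value. The map $Q(J)\mapsto V(J)$ is 1-Lipschitz in the supremum norm, and $Q$ averages the next values. Rounding errors therefore only add up across the $T$ levels.
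- Euclidean projection is 1-Lipschitz. The weight $\omega_J$ in (2) depends on at most $2T$ numbers in $[\epsilon,1]$, with partial derivatives bounded by $1/\epsilon$. Polynomial precision thus gives the new entry to within $2^{-T}$ in $\ell_1$.

We never store an iterate. Whenever one of its entries is needed, we recompute it deterministically from the preceding iterate. This recursion has depth $T$ and uses polynomial space per level, which proves (a).

**Step 2: Machines and gates.** A *NAND machine* is a Turing machine with a single one-way infinite tape and two transitions, numbered 0 and 1, for each state and scanned symbol. A left move from the first cell leaves the head in place. Each halting state carries an output bit, and its transitions change nothing.

A halting configuration has height 0, and its value is its output bit. If both successors of a non-halting configuration have finite height, its height is one more than the larger of the two. Its value is then the NAND of their values.

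Two equal transitions compute NOT, so these machines also compute AND and OR. They therefore simulate alternating machines with polynomial overhead. Truth of quantified Boolean formulas is PSPACE-complete under logarithmic-space reductions [4] and decidable in alternating polynomial time [3]. We fix one NAND machine with three start states.

1. The first evaluates a quantified Boolean formula, with polynomial height.
2. The second idles forever.
3. The third, on input $e$, deterministically simulates the $e$-th Turing machine on $e$. If that machine outputs a bit $o$, it halts with output $o$ after an even number of steps. The initial configuration then has value $o$.

Let $\Lambda_0$ consist of the tape symbols, each optionally tagged with a machine state. Let $\Lambda=\Lambda_0\times\{\text{marked},\text{unmarked}\}$. A *gate* is a word over $\Lambda$ that has exactly one tagged letter and whose marked letters form a prefix. It encodes a configuration, with blanks beyond its end, and inherits that configuration's height and value. Its *fuel* is its number of marks.

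For $j\in\{0,1\}$, the gate $w^j$ is obtained from the gate $w$ by appending an unmarked blank, applying transition $j$, and removing the last mark if there is one. We need two facts.

First, for each gate $w$, the number of pairs $(w',j)$ with $(w')^j=w$ is at most a constant $\kappa\ge1$ that depends only on the machine. Such a pair is determined by the transition used, the old head position (at most three choices) and the old fuel (at most two choices).

Second, each letter of $w^j$ is determined by the letters of $w$ at the same and adjacent positions, counting the ends of the word as symbols. So a finite automaton reading two words $w,\bar w$ of equal length in parallel can perform the following *test*: $w$ is a gate, and $\bar w$ is $w^j$ without its last letter. It can also determine that last letter, whether $w$ is halting, and its output bit.

**Step 3: The games.** Put $\theta=\gamma/(32\kappa|\Lambda|^2)$. Let $\nu$ be the distribution on $\Lambda$ that is uniform on $\Lambda_0$ and independently marks with probability $\theta$. For a word $w$, let $\nu(w)$ be the product over its letters.

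At stage 0, chance secretly and uniformly chooses a *guesser* $i\in\{1,2\}$ and an index $j\in\{0,1\}$. The other player is the *target*. At each stage $n\ge1$, chance draws a letter from $\nu$ for the guesser and an independent uniform letter for the target. A fair coin then decides whether the dealing stops.

- If it continues, each player sees their own letter and the instruction WAIT.
- If it stops, the test is applied to the guesser's word $w$ and the target's word $\bar w$. If the test fails, the game ends.
- If the test succeeds, both players see their letters, the guesser with ACT and the target with WAIT. The guesser chooses $a\in\{0,1\}$. At stage $n+1$, the target sees the last letter of $w^j$ with ACT and chooses $a'\in\{0,1\}$. The game then ends.

A player who is not told ACT has a single action. All signals not specified above are a null symbol, and ending means entering an absorbing state with zero rewards. The only nonzero rewards occur at stage $n+1$ after a successful test, when the guesser earns
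$$\begin{cases}a\,(\tfrac34-a')&\text{if }w\text{ is not halting},\\[2pt] a\,(2o-1)/4&\text{if }w\text{ is halting with output }o.\end{cases}$$
In $\Gamma^{\rm zs}$ the target earns the negative of this amount. In $\Gamma^{\rm gs}$ the target earns 0. Both games are finite-state: the state holds $i$, $j$, the automaton's state, the current signals and the guesser's action.

For a gate $w$ of length $n$, let $I_i(w)$ be the stage-$n$ information set where player $i$ has seen the letters of $w$ and has just been told ACT. The player does not know their role. They arrive there in one of two ways.

- They arrive as guesser with index $j$. For each $j$ this has probability
$$M(w)=\tfrac14\,(2|\Lambda|)^{-n}\,\nu(w).$$
- They arrive as target. This has probability $M(w')$ for each pair $(w',j)$ with $(w')^j=w$.

None of these probabilities depends on the strategies. Let $\rho(w)$ be the total probability of arriving as target, divided by $2M(w)$.

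If $w'$ has one more mark than $w$, then
$$\frac{\nu(w')}{\nu(w)}=\frac{|\Lambda_0|\,\theta}{(1-\theta)^2}\le2|\Lambda|\theta.$$
Otherwise neither word has a mark, and the ratio is $|\Lambda_0|/(1-\theta)\le|\Lambda|$. Since $M(w')/M(w)=2|\Lambda|\,\nu(w')/\nu(w)$, we obtain
$$\rho(w)\le\kappa|\Lambda|^2\ \text{ for every gate},\qquad\rho(w)\le2\kappa|\Lambda|^2\theta=\frac\gamma{16}\ \text{ if }w\text{ has positive fuel}.\tag{9}$$

**Step 4: Every ISNE evaluates the gates.**

**Lemma 13.** *Let $w$ be a gate of finite height. In each of the following cases, each player $i$ plays the value of $w$ at $I_i(w)$ with probability at least $7/8$.*

*(i) The profile is a $(\gamma/256)$-ISNE of $\Gamma^{\rm zs}$, and the fuel of $w$ exceeds its height.*

*(ii) The profile is a $\delta$-ISNE of $\Gamma^{\rm gs}$, with $\delta=\gamma/(64(1+\kappa|\Lambda|^2))$.*

*Proof.* We use induction on the height. In case (i), the fuel condition passes from a non-halting gate to its successors, and it implies that $w$ has positive fuel.

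Let $z_j$ be the probability that the opponent plays 1 at their information set for $w^j$. The conditional advantage of action 1 over action 0 at $I_i(w)$ is
$$\mathrm{Adv}=\frac{\gamma g+\rho(w)\,g'}{1+\rho(w)}.$$
Here $g$ is the advantage as guesser. It equals $\frac34-\frac{z_0+z_1}2$ if $w$ is not halting, and $(2o-1)/4$ if it is. The number $g'$ is the advantage as target. It lies in $[0,1]$ in $\Gamma^{\rm zs}$ and is 0 in $\Gamma^{\rm gs}$.

We claim that $g\ge\frac18$ if $w$ has value 1, and $g\le-\frac18$ if it has value 0. This is immediate for halting gates. If a non-halting gate has value 1, some successor has value 0. By induction that $z_j$ is at most $\frac18$, so $g\ge\frac34-\frac9{16}>\frac18$. If it has value 0, then $z_0,z_1\ge\frac78$, so $g\le-\frac18$.

By (9), the sign of $\mathrm{Adv}$ favors the value of $w$. In case (i),
$$|\mathrm{Adv}|\ge\frac{\gamma/8-\gamma/16}{2}=\frac{\gamma}{32}.$$
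In case (ii), $|\mathrm{Adv}|\ge\gamma/(8(1+\kappa|\Lambda|^2))$. The regret $r'(I_i(w))$ equals $|\mathrm{Adv}|$ times the probability of the other action. In both cases that probability is therefore at most $1/8$. ∎

Given a formula $\varphi$, take its initial configuration for the first start state. Pad it with blanks to a polynomial length that exceeds its height, and mark every letter. The resulting gate $w_\varphi$ is computable in logarithmic space. Lemma 13(i) proves (b) with $I_\varphi=I_1(w_\varphi)$. ∎

## Appendix D: Proof of Theorem 8

Let $w$ be a gate of length $t$ and fuel $t$ whose machine is in the idle state, and let $I=I_1(w)$. For $o\in\{0,1\}$, modify the rewards of $\Gamma^{\rm zs}$ by treating every gate of length $2t-1$ as halting with output $o$. These rewards are paid at stage $2t$, so the two games differ nowhere else. Their chance moves are those of a fixed finite-state game, so $\ell(I)=O(t)$.

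The proof of Lemma 13 does not depend on which gates are declared halting, so it applies to both games. The gate $w$ now has height $t-1$, which is less than its fuel. Its value is $o$ negated $t-1$ times, and so it differs between the two games. This proves the first claim.

Now consider a local algorithm. Two decisions on a common play correspond to gates whose lengths differ by one. The reward on a play through a gate of length $s$ belongs to a guesser whose gate has length at most $s$. By induction on $n$, the memory at a gate of length $s$ after $n$ rounds depends only on the rewards of guessers' gates of length at most $s+n-1$.

For $s=t$ and $n<t$, these rewards are the same in both games. The algorithm then plays the same distribution at $I$ in both. Its probability of action 1 cannot be within $1/4$ of both $[0,\frac18]$ and $[\frac78,1]$. ∎

## Appendix E: Proof of Theorem 9

Take the game $\Gamma^{\rm gs}$ and the constant $\delta$ of Lemma 13(ii). Suppose that, in some $\delta$-ISNE, the action probabilities of player $i$ can be computed to within $1/4$. Let $w_e$ be the unmarked gate that encodes the initial configuration on input $e$ for the third start state.

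Define $f(e)=1$ if the computed probability of action 1 at $I_i(w_e)$ is below $1/2$, and $f(e)=0$ otherwise. The function $f$ is total and computable, so it is computed by the $e^*$-th Turing machine for some $e^*$.

That machine halts on $e^*$ with output $f(e^*)$. Hence $w_{e^*}$ has finite height and value $f(e^*)$. By Lemma 13(ii), player $i$ plays $f(e^*)$ at $I_i(w_{e^*})$ with probability at least $7/8$.

If $f(e^*)=1$, the computed probability of action 1 is at least $5/8$, so $f(e^*)=0$. If $f(e^*)=0$, it is at most $3/8$, so $f(e^*)=1$. Both cases are contradictory. ∎
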